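# An integral test for the rate of stationary fixed point algorithms, with an application to equilibrium problem systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity and Halpern algorithms use control parameters that change at every step. We determine the rates that are possible without such parameters. Call a linear algorithm *stationary* if the weight of each past evaluation depends on its age but not on the current step. Let $h\ge1$ be nondecreasing. We prove that a stationary algorithm with uniformly bounded iterates can guarantee $\|x_n-Tx_n\|=O(h(n)/n)$, for all nonexpansive mappings with a fixed point on an infinite-dimensional Hilbert space, if and only if $\sum 1/(nh(n))<\infty$. When the series converges, the rate is attained in every normed space with convex weights, unbounded memory and one evaluation per step, and the iterates converge strongly in Hilbert space. When it diverges, the rate is impossible even with operator weights and any fixed number of evaluations per step. We apply the algorithm to a consistent system of generalized equilibrium problems and a nonexpansive semigroup.

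*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J26, 65J15.

*Key words and phrases.* Nonexpansive mapping, stationary algorithm, rate of asymptotic regularity, lower bound, generalized equilibrium problem, nonexpansive semigroup.

## 1. Introduction

Variational inequalities, convex minimization problems and equilibrium problems can all be written as fixed point problems for nonexpansive mappings. The standard strongly convergent methods for them are Halpern's iteration [15, 25] and its viscosity form, due to Moudafi [20]. Both rely on a parameter that is driven to zero by a prescribed schedule.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. For $F:C\times C\to\mathbb R$ and $\psi:C\to H$, the generalized equilibrium problem has the solution set
$$\mathrm{GEP}(F,\psi)=\{x\in C: F(x,y)+\langle\psi x,y-x\rangle\ge0\ \ \forall y\in C\}.$$
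The usual assumptions on $F$ are, for $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

A *nonexpansive semigroup* on $C$ is a family $S=\{S(s):s\ge0\}$ of nonexpansive self-mappings with continuous orbits, $S(0)=I$ and $S(s+t)=S(s)S(t)$.

Building on Plubtieng and Punpaeng [23] and Cianciaruso et al. [8], Cheraghi, Azhini and Sahebi [7] studied the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nBx_n+\big((1-\epsilon_n)I-\beta_nB-\alpha_nA\big)\frac1{s_n}\int_0^{s_n}S(s)w_n\,ds. \tag{1.1}$$
Here $f$ is a contraction, $A$ and $B$ are strongly positive operators, and $w_n$ is an average of equilibrium resolvent steps. This scheme uses two freedoms: its weights vary with $n$, and they are operators rather than convex coefficients. We ask how much the first freedom is worth, and whether the second can replace it.

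For the Krasnosel'skii–Mann iteration with a constant parameter,
$$x_{n+1}=(1-\lambda)x_n+\lambda Tx_n,$$
Baillon and Bruck [2] proved that $\|x_n-Tx_n\|=O(n^{-1/2})$. This order is sharp; see [5, 11]. In the related setting of smooth monotone operators, Golowich et al. [14] proved a lower bound of order $n^{-1/2}$ for stationary methods with finite memory. Arjevani and Shamir [1] had found a similar obstruction in convex minimization.

By contrast, Halpern's iteration
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n$$
attains $O(1/n)$ for suitable $\alpha_n\to0$ [16, 24], and this order is optimal [12, 22]. Later accelerated methods [4, 6, 26] also use coefficients that vary with the step. To our knowledge, the rates attainable by stationary methods with unrestricted memory had not been determined.

In this paper we show that, for nondecreasing $h$, a stationary algorithm with uniformly bounded iterates can attain the rate $h(n)/n$ exactly when
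$$\sum_{n=1}^\infty\frac1{n\,h(n)}<\infty. \tag{1.2}$$
Thus $\ln n\,(\ln\ln n)^{1+\varepsilon}/n$ is attainable for every $\varepsilon>0$, whereas $\ln n\,\ln\ln n/n$ is not. The barrier $n^{-1/2}$ disappears once the memory is unrestricted. A logarithmic loss remains, and operator weights do not remove it. The precise statement is Theorem 4.1.

## 2. Preliminaries

We write $\mathrm{Fix}(T)$ for the fixed point set of $T$, $P_C$ for the metric projection onto $C$, and $\mathbb D$ for the open unit disc. A mapping $V$ is *firmly nonexpansive* if
$$\|Vx-Vy\|^2\le\|x-y\|^2-\|(x-Vx)-(y-Vy)\|^2.$$

**Lemma 2.1** ([10]). *Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is a unique $z=T_r^Fx\in C$ such that $F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r^F$ is firmly nonexpansive.*

**Lemma 2.2** ([21]). *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ in $C$ and $x_n-Tx_n\to0$, then $Tx=x$.*

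**Lemma 2.3** ([13]). *Let $p_j>0$ for $j\ge1$, with $\sum p_j=1$ and $\sum jp_j=\infty$. Put $b_0=1$ and $b_n=\sum_{j=1}^np_jb_{n-j}$. Then $b_n\to0$.*

**Lemma 2.4** (Wald's second identity). *Let $\eta_1,\eta_2,\dots$ be identically distributed, square integrable and adapted to a filtration $(\mathcal F_t)$, with $\eta_{t+1}$ independent of $\mathcal F_t$. For every stopping time $\tau$ of finite mean,*
$$\mathbb E\Big(\sum_{t=1}^\tau(\eta_t-\mathbb E\eta_1)\Big)^2=\mathrm{Var}(\eta_1)\,\mathbb E\tau .$$

The next lemma controls a rational function through the Blaschke product of its poles. This is the device used for Bernstein-type inequalities, as in [3].

**Lemma 2.5.** *Let $f(w)=P(w)/\prod_{l=1}^d(w+\beta_l)$, where $\deg P\le d$ and $\gamma_l=\operatorname{Re}\beta_l>0$. Put $R=\sum_l\gamma_l$.*

(i) *For every $\omega>0$,*
$$|\omega f'(\omega)|^2\le\frac R\pi\int_{\mathbb R}|f(iv)|^2\frac{\omega^2}{(\omega^2+v^2)^2}\,dv .$$

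(ii) *If $|f|\le K$ on the imaginary axis and $|f(\infty)-f(1)|\ge\frac12$, then $|\omega f'(\omega)|\ge(256d^2K)^{-1}$ for some $\omega\ge1$.*

**Proof.** Put $\Theta(w)=\prod_l(w-\bar\beta_l)/(w+\beta_l)$, so that $|\Theta|=1$ on the imaginary axis. The function $f$ is bounded and holomorphic in the right half-plane, and $f/\Theta$ is bounded and holomorphic in the left half-plane. Cauchy's formula gives
$$f'(\omega)=-\frac1{2\pi}\int\frac{f(iv)}{(iv-\omega)^2}\,dv,\qquad \int\frac{(f/\Theta)(iv)}{(iv-\omega)^2}\,dv=0 .$$
Hence, for every $c\in\mathbb C$,
$$|\omega f'(\omega)|\le\frac1{2\pi}\int|f(iv)|\,|\Theta(iv)-c|\,\frac{\omega}{\omega^2+v^2}\,dv. \tag{2.1}$$

(i) At infinity, $1-\Theta(w)=2R/w+O(|w|^{-2})$. Integrating around large right half-discs gives $\int\operatorname{Re}(1-\Theta(iv))\,dv=2\pi R$. Therefore $\int|\Theta(iv)-1|^2dv=4\pi R$. Take $c=1$ in (2.1) and apply the Cauchy–Schwarz inequality.

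(ii) Take $c=\Theta(\omega)$. With respect to the Poisson measure $\omega\,dv/(\pi(\omega^2+v^2))$, the function $\Theta$ has mean $\Theta(\omega)$ and variance
$$1-|\Theta(\omega)|^2\le\sum_l\frac{4\omega\gamma_l}{|\omega+\beta_l|^2}\le4\sum_l\min\Big\{\frac\omega{\gamma_l},\frac{\gamma_l}\omega\Big\}.$$
Thus (2.1) yields $|\omega f'(\omega)|^2\le K^2\sum_l\min\{\omega/\gamma_l,\gamma_l/\omega\}$. In particular, $s=\max_{\omega\ge1}|\omega f'(\omega)|$ exists, and
$$\frac12\le\int_1^\infty|\omega f'(\omega)|\frac{d\omega}\omega\le\sqrt{sK}\sum_l\int_0^\infty\min\Big\{\frac\omega{\gamma_l},\frac{\gamma_l}\omega\Big\}^{1/4}\frac{d\omega}\omega=8d\sqrt{sK}.\qquad\square$$

## 3. Stationary iterative algorithms

We first describe the class covered by the lower bound.

**Algorithm 3.1** (general stationary algorithm). *Fix $d\ge1$ and bounded linear operators $a_j^{il}$ $(j\ge0)$ and $c_j^l$ $(j\ge1)$ on $H$, where $1\le i,l\le d$ and $a_0^{il}=0$ for $l\ge i$. For $T:H\to H$ and $x_0\in H$, define*
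$$\begin{cases}u_n^i=x_0+\displaystyle\sum_{j=0}^n\sum_{l=1}^da_j^{il}e_{n-j}^l,\qquad e_n^i=Tu_n^i-u_n^i,\\[2mm] x_n=x_0+\displaystyle\sum_{j=1}^n\sum_{l=1}^dc_j^le_{n-j}^l .\end{cases} \tag{3.1}$$
*The algorithm is called scalar if all its coefficients are real multiples of $I$.*

Each step makes $d$ evaluations, and the output $x_n$ need not be an evaluation point. The coefficients do not depend on $n$, $T$ or $x_0$. No sign or summability condition is imposed on them.

The upper bound will be attained by a mean value iteration in the sense of Mann [18]. It is a discrete counterpart of the Volterra equations with completely positive kernels studied in [9].

**Algorithm 3.2.** *Let $C$ be a convex subset of a normed space and let $T:C\to C$ be nonexpansive. For $x_0\in C$, define*
$$x_n=x_0+\sum_{j=1}^np_j(Tx_{n-j}-x_0),\qquad p_j=\alpha_{j-1}-\alpha_j, \tag{3.2}$$
*where $\{\alpha_n\}$ satisfies*

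(C1) *$\alpha_0=1$, $\alpha_n>0$, and $g_n:=(n+1)\alpha_n$ is nonincreasing.*

*For strong convergence we shall also require*

(C2) $\sum_n\alpha_n=\infty$.

Condition (C1) gives $\alpha_n\to0$, $\sum_{j>n}p_j=\alpha_n$, and
$$p_j=\frac{g_{j-1}}j-\frac{g_j}{j+1}\ge\frac{g_j}{j(j+1)}>0. \tag{3.3}$$
Put $m_n=\sum_{j=0}^n\alpha_j$. Set $v_i=Tx_i$ for $i\ge0$ and $v_i=x_0$ for $i<0$. Then (3.2) becomes
$$x_i=\sum_{j\ge1}p_jv_{i-j}\qquad(i\ge0). \tag{3.4}$$
This is a convex combination of finitely many points of $C$, so the iteration is well defined.

**Lemma 3.3.** *Algorithm 3.2 has the form (3.1), with $d=1$ and scalar coefficients. If $z\in\mathrm{Fix}(T)$, then all $x_i$ and $v_i$ lie within distance $\|x_0-z\|$ of $z$.*

**Proof.** With $e_n=Tx_n-x_n$, (3.2) reads $x_n-x_0=\sum_{j=1}^np_j(x_{n-j}-x_0+e_{n-j})$. Define $b_j$ by the recursion in Lemma 2.3. Solving the convolution equation gives $x_n=x_0+\sum_{j=1}^nb_je_{n-j}$. The second assertion follows from (3.4) by induction. $\square$

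The use of couplings to estimate distances between Mann iterates comes from [5, 11, 12]. The coupling below, in which the gap either closes or doubles, is a variant of those of Mineka [19] and Luo and Wang [17].

**Lemma 3.4.** *Assume (C1) and let $z\in\mathrm{Fix}(T)$. Fix $n\ge1$ and put*
$$N=n+1,\qquad\Delta=2\|x_0-z\|,\qquad\rho=\frac{6m_n}{N^2\alpha_n}.$$
*Algorithm 3.2 has the following properties.*

P1. *$\|v_{i+1}-v_i\|\le26\rho\Delta$ whenever $N/2\le i+1\le N$.*

P2. $\displaystyle\|x_n-Tx_n\|\le312\,\frac{m_n^2}{(n+1)^2\alpha_n}\,\|x_0-z\|$.

P3. *If $C$ is closed in a Hilbert space, (C2) holds and $m_n^2/(n^2\alpha_n)\to0$, then $\{x_n\}$ converges strongly to $P_{\mathrm{Fix}(T)}x_0$.*

**Proof.**

P1: Write $m=m_n$ and $\kappa=g_n/6$, so that $\rho=m/(N\kappa)\ge6/N$. By Lemma 3.3 we may assume $\rho<1/26$. Choose $L=2^\ell$ with $1/(8\rho)<L\le1/(4\rho)$. Then $2\le L\le n$.

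For an integer $1\le D\le L/2$, define a law for a pair $(\xi,\xi')$ of positive integers by placing

- mass $\kappa/D^2$ at each of $(j,j+D)$ and $(j+D,j)$, for $1\le j\le D$;
- mass $p_j-\kappa/D^2$ at $(j,j)$, for $j\le2D$;
- mass $p_j$ at $(j,j)$, for $j>2D$.

These masses are nonnegative by (3.3), because $2D\le n$ and $2D(2D+1)\le6D^2$. Both marginals are $(p_j)$. The number $D+\xi-\xi'$ equals $0$ or $2D$ with probability $\kappa/D$ each, and otherwise equals $D$.

Start from $I_0=i$ and $D_0=1$. While $D_t\notin\{0,L\}$, draw $(\xi_{t+1},\xi'_{t+1})$ from the law associated with $D_t$, and set
$$I_{t+1}=I_t-\xi_{t+1},\qquad D_{t+1}=D_t+\xi_{t+1}-\xi'_{t+1}.$$
Let $\tau$ be the first time at which $D_t\in\{0,L\}$. Afterwards draw $\xi=\xi'$ with law $(p_j)$. In all cases $\xi_{t+1}$ has law $(p_j)$ and is independent of the past.

Let $\tau'\le i+1$ be the first time at which $I_t<0$. For $I\ge0$, nonexpansiveness and (3.4) give
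$$\|v_{I+D}-v_I\|\le\|x_{I+D}-x_I\|\le\mathbb E\|v_{I+D-\xi'}-v_{I-\xi}\| .$$
Thus $\|v_{I_t+D_t}-v_{I_t}\|$, stopped at $\min\{\tau,\tau'\}$, is a submartingale. It is at most $\Delta$, and it vanishes when $D_t=0$. Therefore
$$\|v_{i+1}-v_i\|\le\Delta\big(\mathbb P(D_\tau=L)+\mathbb P(\tau'\le\tau)\big). \tag{3.5}$$

The chain $D_t$ visits $2^\nu$ with probability $2^{-\nu}$, for $0\le\nu\le\ell$. In particular, $\mathbb P(D_\tau=L)=1/L<8\rho$. For $\nu<\ell$, its holding time at $2^\nu$ is geometric with mean $2^\nu/(2\kappa)$, and the second moment is at most twice the squared mean. Summing, and using Minkowski's inequality for the second moment, we obtain
$$\mathbb E\tau=\frac\ell{2\kappa},\qquad\mathbb E\tau^2\le\Big(\sum_{\nu<\ell}\frac{2^{\nu/2}}{\sqrt2\,\kappa}\Big)^2\le\frac{3L}{\kappa^2}. \tag{3.6}$$

Put $\eta_t=\min\{\xi_t,N\}$, so that $\mathbb E\eta_t=m$. Both $g_j$ and $1/(j+1)$ are nonincreasing, and $\sum_{j=0}^n1/(j+1)\ge\ln N\ge2\ell/3$. Chebyshev's sum inequality gives
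$$\mathbb E\eta_t^2=\sum_{j=0}^n(2j+1)\alpha_j\le2\sum_{j=0}^ng_j\le\frac{2Nm}{\sum_{j=0}^n1/(j+1)}\le\frac{3Nm}\ell .$$
For $X=\sum_{t=1}^\tau\eta_t$, Lemma 2.4 and (3.6) now yield
$$\mathbb EX^2\le2m^2\,\mathbb E\tau^2+2\,\mathbb E\eta_1^2\,\mathbb E\tau\le N^2(6L\rho^2+3\rho)\le\tfrac92\rho N^2 .$$
If $\tau'\le\tau$, then $\sum_{t\le\tau}\xi_t\ge i+1$. Since $i+1\le N$, this implies $X\ge i+1\ge N/2$. Hence $\mathbb P(\tau'\le\tau)\le18\rho$, and P1 follows from (3.5).

P2: For every $j\ge1$,
$$\|v_{n-j}-v_n\|\le26\rho\Delta\min\{j,N\}.$$
For $j\le N/2$ this follows from P1. For $j>N/2$ it follows from Lemma 3.3 and $\rho\ge6/N$. By (3.4),
$$\|x_n-Tx_n\|\le\sum_jp_j\|v_{n-j}-v_n\|\le26\rho\Delta m_n,$$
which is P2.

P3: Take $z=P_{\mathrm{Fix}(T)}x_0$ and put $\delta_n=\langle x_0-z,x_n-z\rangle$. By P2 and Lemma 2.2, all weak cluster points of the bounded sequence $\{x_n\}$ are fixed points. Hence $\limsup\delta_n\le0$. The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and convexity give
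$$\|x_n-z\|^2\le\sum_{j=1}^np_j\|x_{n-j}-z\|^2+2\alpha_n\delta_n .$$
Solving this inequality, and likewise the identity $1=\sum_{j=1}^np_j+\alpha_n$, we get
$$\|x_n-z\|^2\le2\sum_{i=0}^nb_{n-i}\alpha_i\delta_i,\qquad\sum_{i=0}^nb_{n-i}\alpha_i=1 .$$
Since $\sum jp_j=\sum\alpha_n=\infty$, Lemma 2.3 shows that the weight of each fixed $\delta_i$ tends to zero. Thus $\limsup\|x_n-z\|^2\le0$. $\square$

**Lemma 3.5.** *Let $h\ge1$ be nondecreasing and satisfy (1.2). Then some sequence $\{\alpha_n\}$ satisfies (C1), (C2) and $m_n^2/((n+1)\alpha_n)=O(h(n))$.*

**Proof.** Put $h(0)=h(1)$, and note that $h(n)\to\infty$. By dominated convergence, choose $\varepsilon_i>0$ such that
$$\sum_{n\ge0}\frac{\min\{1/h(n),\varepsilon_i\}}{n+1}\le2^{-i}\qquad(i\ge1).$$
Let $\theta_n=1+\sum_i\min\{1,\varepsilon_ih(n)\}$. Then
$$s:=\sum_{n\ge0}\frac{\theta_n}{(n+1)h(n)}<\infty .$$
Moreover, $\theta_n$ increases to infinity and $\theta_n/h(n)$ is nonincreasing.

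Write $\Lambda_n=\sum_{j=0}^n1/(j+1)$. Choose $N_1<N_2<\cdots$ with $\theta_{N_i}\ge i^2$ and $\Lambda_{N_{i+1}}\ge2\Lambda_{N_i}$. Define
$$G_n=\frac{\theta_n}{h(n)}+\sum_{i:\,N_i\ge n}\frac1{\Lambda_{N_i}},\qquad\alpha_n=\frac{G_n}{G_0(n+1)} .$$
The sequence $G_n$ is nonincreasing, so (C1) holds. Also,
$$G_0m_n=\sum_{j=0}^n\frac{\theta_j}{(j+1)h(j)}+\sum_i\min\Big\{1,\frac{\Lambda_n}{\Lambda_{N_i}}\Big\}.$$
The last sum tends to infinity, which gives (C2). It is at most $\#\{i:N_i\le n\}+2\le\sqrt{\theta_n}+2$. Hence $G_0m_n\le(s+3)\sqrt{\theta_n}$, and
$$\frac{m_n^2}{(n+1)\alpha_n}=\frac{G_0m_n^2}{G_n}\le\frac{(s+3)^2}{G_0}\,h(n).\qquad\square$$

We turn to the lower bound. When $T$ is linear, a scalar Algorithm 3.1 produces $x_n=y_n(T)x_0$. Here $y_n$ is a real polynomial of degree at most $dn$, with $y_n(1)=1$ and $y_0=1$. Put
$$Y(q,\zeta)=\sum_{n\ge0}y_n(\zeta)q^n .$$

**Lemma 3.6.** *Suppose that $|y_n(\zeta)|\le K$ for all $n$ and $|\zeta|\le1$. There are a set $Z\subset\mathbb D$ without accumulation points in $\mathbb D$ and a positive harmonic function $R$ on $\mathbb D$ with the following property. For $q\in\mathbb D\setminus Z$, the function*
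$$\widetilde Y(q,w):=Y\Big(q,\frac{w-1}{w+1}\Big)$$
*has the form described in Lemma 2.5, with $\sum_l\operatorname{Re}\beta_l=R(q)$.*

**Proof.** Form the matrix $a(q)=\sum_j(a_j^{il})q^j$ and the row vector $c(q)=\sum_j(c_j^l)q^j$, as formal power series. Let $\mathbf 1$ be the column vector of ones. Equations (3.1) give
$$(1-q)Y=1-(1-\zeta)\,c(q)\big(I+(1-\zeta)a(q)\big)^{-1}\mathbf 1 .$$
The determinant of $I+(1-\zeta)a(q)$ equals $1$ at $q=0$. By Cramer's rule, there are polynomials $P,Q$ in $\zeta$, over the field $\mathbb C((q))$ of formal Laurent series, such that
$$QY=P,\qquad\deg P\le d,\qquad\deg Q\le d,\qquad Q|_{\zeta=0}=1. \tag{3.7}$$

The function $Y$ is holomorphic on $\mathbb D^2$. Write $Y=\sum_jY_j(q)\zeta^j$. Condition (3.7) amounts to the linear system
$$Y_j+Q_1Y_{j-1}+\dots+Q_dY_{j-d}=0\qquad(j>d).$$
Its coefficients lie in the subfield $\mathcal M\subset\mathbb C((q))$ of functions meromorphic on $\mathbb D$. Applying an $\mathcal M$-linear projection onto $\mathcal M$ to a solution gives a solution in $\mathcal M$. We may therefore take $P,Q\in\mathcal M[\zeta]$ in (3.7). After cancelling common factors, we also have $P_*P+Q_*Q=1$ for some $P_*,Q_*\in\mathcal M[\zeta]$.

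Let $Z$ be the set of poles of the coefficients of these four polynomials, and let $q\notin Z$. By continuity, $Q(q,\zeta)Y(q,\zeta)=P(q,\zeta)$ for $|\zeta|\le1$. Since $P(q,\cdot)$ and $Q(q,\cdot)$ have no common zero, $Q(q,\cdot)$ has no zero in the closed disc. Thus
$$Q(q,\zeta)=\prod_{l=1}^d(1-\sigma_l\zeta),\qquad|\sigma_l|<1,$$
where some $\sigma_l$ may vanish. Substituting $\zeta=(w-1)/(w+1)$ gives the required form, with $\beta_l=(1+\sigma_l)/(1-\sigma_l)$. Finally,
$$\sum_l\beta_l=d-2\,\frac{\partial_\zeta Q(q,1)}{Q(q,1)}$$
is holomorphic on $\mathbb D\setminus Z$ and has positive real part. Its singularities are therefore removable. Let $R$ be its real part. $\square$

The harmonic function $R$ has a finite boundary measure. The next proof shows that the rate $h(n)/n$ uses up an amount of order $1/h$ of this measure at every dyadic scale.

**Lemma 3.7.** *Let $h\ge1$ be nondecreasing. Suppose that the polynomials of a scalar Algorithm 3.1 satisfy*
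$$|y_n(\zeta)|\le K,\qquad|(1-\zeta)y_n(\zeta)|\le K\frac{h(n)}n\qquad(n\ge1,\ |\zeta|=1). \tag{3.8}$$
*Then (1.2) holds.*

**Proof.** Since $y_n(1)=1$, we have $K\ge1$. By the maximum principle, (3.8) holds for $|\zeta|\le1$. Let $Z$ and $R$ be given by Lemma 3.6.

Put $h_\nu=h(32^\nu)$. Since $h$ is nondecreasing, it suffices to prove $\sum_\nu1/h_\nu<\infty$. The indices with $h_\nu>\nu^2$ contribute a convergent series, so we consider only large $\nu$ with $h_\nu\le\nu^2$. For such $\nu$, set
$$\lambda=2^{-\nu},\qquad r=1-\lambda^4,$$
and choose a real $t\notin Z$ with $\lambda\le1-t\le2\lambda$. Let $M_r$ denote the mean over the circle $|q|=r$.

*Step 1: a derivative that is not small.* The function $f(w)=(1-t)\widetilde Y(t,w)$ is bounded by $K$ on the imaginary axis, and $f(\infty)=1$. Applying (3.8) at $\zeta=0$ gives
$$|f(1)|\le2\lambda K\Big(1+\nu^2\sum_{1\le n\le32^\nu}\frac1n\Big)+Ke^{-16^\nu}\le\frac12$$
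for large $\nu$. By Lemma 2.5(ii), there is $\omega\ge1$ such that the holomorphic function $G(q)=\omega\,\partial_w\widetilde Y(q,\omega)$ satisfies
$$|(1-t)G(t)|\ge c_0:=(256d^2K)^{-1}. \tag{3.9}$$

*Step 2: an energy bound.* For $\zeta=(iv-1)/(iv+1)$ we have $|1-\zeta|=2/|1+iv|$. Parseval's identity and (3.8) give, for large $\nu$,
$$\begin{aligned}M_r|\widetilde Y(q,iv)|^2&\le K^2\Big(1+\sum_{n\ge1}\min\Big\{1,\frac{|1+iv|h_\nu}n\Big\}^2+\sum_{n>32^\nu}r^{2n}\Big)\\&\le K^2\big(1+2|1+iv|h_\nu+16^\nu e^{-2^\nu}\big)\le4K^2|1+iv|\,h_\nu .\end{aligned}$$
Now apply Lemma 2.5(i) at each point of the circle outside $Z$; only finitely many points are excluded. Since $|1+iv|\le(\omega^2+v^2)^{1/2}$,
$$M_r\frac{|G|^2}R\le\frac{4K^2h_\nu}\pi\int\frac{\omega^2\,dv}{(\omega^2+v^2)^{3/2}}\le3K^2h_\nu. \tag{3.10}$$

*Step 3: localization.* On the closed disc define
$$\chi_\nu(q)=\min\Big\{\frac{|1-q|}\lambda,\frac\lambda{|1-q|}\Big\},\qquad\chi_\nu(1)=0 .$$
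This function is at most $1$ and is $\lambda^{-1}$-Lipschitz. Also $\sum_\nu\chi_\nu\le4$.

For $|q|=r$ we have $|q-t|\ge\lambda/2$, and hence $|1-q|\le|q-t|+2\lambda\le5|q-t|$. Since $r^2-t^2\le4\lambda$,
$$\frac{r^2-t^2}{|q-t|^2}\,|1-q|\le100\,\chi_\nu(q).$$
Poisson's formula for $(1-q)G(q)$ and (3.9) give $c_0\le100\,M_r(\chi_\nu|G|)$. By the Cauchy–Schwarz inequality, (3.10) and $\chi_\nu^2\le\chi_\nu$,
$$\frac1{h_\nu}\le\frac{3\cdot10^4K^2}{c_0^2}\,M_r(\chi_\nu R). \tag{3.11}$$

*Step 4: summation.* By Herglotz's theorem there is a finite positive measure $\mu$ on the unit circle such that
$$R(q)=\int\frac{1-|q|^2}{|q-\eta|^2}\,d\mu(\eta).$$
For $|\eta|=1$ we have $\chi_\nu(q)\le\chi_\nu(\eta)+|q-\eta|/\lambda$. Moreover,
$$M_r\frac{1-r^2}{|q-\eta|^2}=1,\qquad M_r\frac{1-r^2}{|q-\eta|}\le(1-r^2)^{1/2}\le2\lambda^2,$$
where the second estimate follows from the first by Cauchy–Schwarz. Consequently
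$$M_r(\chi_\nu R)\le\int\big(\chi_\nu(\eta)+2^{1-\nu}\big)\,d\mu(\eta).$$
The sum of the right sides over $\nu\ge1$ is at most six times the mass of $\mu$. By (3.11), $\sum1/h_\nu<\infty$. $\square$

## 4. Main result

**Theorem 4.1.** *Let $h:\{1,2,\dots\}\to[1,\infty)$ be nondecreasing. The following statements are equivalent.*

(a) *$\sum_n1/(nh(n))<\infty$.*

(b) *There are a sequence $\{\alpha_n\}$ satisfying (C1) and (C2), and a constant $K$, with the following property. For every nonexpansive self-mapping $T$ of a convex subset $C$ of a normed space, every $x_0\in C$ and every $z\in\mathrm{Fix}(T)$, Algorithm 3.2 satisfies*
$$\|x_n-z\|\le\|x_0-z\|,\qquad\|x_n-Tx_n\|\le K\frac{h(n)}n\|x_0-z\|\qquad(n\ge1).$$
*If, in addition, $C$ is closed in a Hilbert space, then $x_n\to P_{\mathrm{Fix}(T)}x_0$ strongly.*

(c) *On some infinite-dimensional real Hilbert space there are an Algorithm 3.1 and a constant $K$ such that, for every orthogonal operator $T$ and every $x_0$,*
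$$\|x_n\|\le K\|x_0\|,\qquad\|x_n-Tx_n\|\le K\frac{h(n)}n\|x_0\|\qquad(n\ge1).$$

(d) *Some scalar Algorithm 3.1, applied to the bilateral shift $T$ on $\ell^2(\mathbb Z)$, has bounded iterates and satisfies $\|x_n-Tx_n\|=O(h(n)/n)$ for every $x_0$. Here the constants may depend on $x_0$.*

**Proof.** (a)⇒(b). The function $\min\{h(n),\sqrt n\}$ is nondecreasing and also satisfies (1.2). Apply Lemma 3.5 to it, and then use Lemma 3.3, P2 and P3.

(b)⇒(c) and (b)⇒(d). These follow from Lemma 3.3, taking $z=0$.

(d)⇒(a). By the uniform boundedness principle, the operators $y_n(T)$ and $\frac n{h(n)}(I-T)y_n(T)$ are bounded in norm. The norm of a polynomial in the shift is its maximum modulus on the unit circle. Thus (3.8) holds, and Lemma 3.7 applies.

(c)⇒(a). We reduce to the scalar case. There are countably many coefficient operators. By a diagonal argument, choose an orthonormal sequence $\{f_\nu\}$ such that
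$$\varphi(M)=\lim_\nu\langle Mf_\nu,f_\nu\rangle$$
exists for every coefficient $M$. Since $f_j\rightharpoonup0$, there is $j(\nu)>\nu$ such that
$$|\langle Mf_\nu,f_{j(\nu)}\rangle|+|\langle Mf_{j(\nu)},f_\nu\rangle|\le1/\nu$$
for the first $\nu$ coefficients. Identify $V_\nu=\mathrm{span}\{f_\nu,f_{j(\nu)}\}$ with $\mathbb C$ by sending these two vectors to $1$ and $i$. The compression of each coefficient $M$ to $V_\nu$ then converges to $\varphi(M)I$.

Let $y_n$ be the polynomials of the scalar algorithm with coefficients $\varphi(M)$, and fix $|\zeta|=1$. Let $T$ be multiplication by $\zeta$ on $V_\nu$ and the identity on $V_\nu^\perp$. Start from $x_0=f_\nu$. Since $Tu-u=(\zeta-1)P_{V_\nu}u$, the projections of $u_n^i$ and $x_n$ onto $V_\nu$ satisfy (3.1) with the compressed coefficients. For fixed $n$, it follows that $P_{V_\nu}x_n\to y_n(\zeta)$ as $\nu\to\infty$. Passing to the limit in (c) gives (3.8), and Lemma 3.7 applies. $\square$

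For the rate $1/n$, the boundedness assumption can be dropped.

**Corollary 4.2.** *On an infinite-dimensional Hilbert space, there are no Algorithm 3.1 and constant $K$ such that $\|x_n-Tx_n\|\le K\|x_0\|/n$ for all orthogonal $T$, all $x_0$ and all $n\ge1$.*

**Proof.** The reduction above would give $|(1-\zeta)y_n(\zeta)|\le K/n$ on the unit circle. This polynomial has degree at most $dn+1$. By Bernstein's inequality, its derivative is bounded by $(d+1)K$ on the closed disc. It vanishes at $1$, so $|y_n|\le(d+1)K$. This contradicts Lemma 3.7 with $h=1$. $\square$

We now return to the problem considered in [7].

**Theorem 4.3.** *Let $C\subset H$ be closed and convex. For $1\le i\le k$, let $F_i$ satisfy (A1)–(A4), and let $\psi_i:C\to H$ satisfy $\langle\psi_ix-\psi_iy,x-y\rangle\ge\bar\alpha_i\|\psi_ix-\psi_iy\|^2$ with $\bar\alpha_i>0$. Let $S$ be a nonexpansive semigroup on $C$, and assume*
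$$\Gamma=\mathrm{Fix}(S)\cap\bigcap_{i=1}^k\mathrm{GEP}(F_i,\psi_i)\ne\emptyset .$$
*Fix $r_i\in(0,\bar\alpha_i]$ and put*
$$U_i=T_{r_i}^{F_i}(I-r_i\psi_i),\qquad W=\frac1k\sum_{i=1}^kU_i,\qquad Tx=\int_0^1S(s)Wx\,ds .$$
*Let $h\ge1$ be nondecreasing and satisfy (1.2), and take $\{\alpha_n\}$ and $K$ from Theorem 4.1(b). Then, for each $x_0\in C$, Algorithm 3.2 converges strongly to $z=P_\Gamma x_0$. Moreover, $\|x_n-Tx_n\|\le K\|x_0-z\|h(n)/n$, and*
$$\frac1k\sum_{i=1}^k\|x_n-U_ix_n\|^2+\int_0^1\|x_n-S(s)x_n\|^2ds\le22K\frac{h(n)}n\|x_0-z\|^2 .$$

**Proof.** By Lemma 2.1, $\mathrm{Fix}(U_i)=\mathrm{GEP}(F_i,\psi_i)$. Both factors of $U_i$ are firmly nonexpansive. Hence $T:C\to C$ is nonexpansive, $\Gamma\subset\mathrm{Fix}(T)$, and
$$\|U_ix-z\|^2\le\|x-z\|^2-\tfrac12\|x-U_ix\|^2\qquad(x\in C,\ z\in\Gamma).$$
Put
$$u=\frac1k\sum_i\|x-U_ix\|^2,\qquad V=\int_0^1\|S(s)Wx-Tx\|^2ds,\qquad e=\|x-Tx\| .$$
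Then
$$\|Tx-z\|^2=\int_0^1\|S(s)Wx-z\|^2ds-V\le\|x-z\|^2-\frac u2-V,$$
so $u/2+V\le2e\|x-z\|$. Also $\|x-Wx\|^2\le u$ and $e\le2\|x-z\|$. The triangle inequality now gives
$$u+\int_0^1\|x-S(s)x\|^2ds\le u+3(u+V+e^2)\le22\,e\,\|x-z\|. \tag{4.1}$$
In particular, $\mathrm{Fix}(T)=\Gamma$. The conclusions follow from Theorem 4.1(b) and (4.1). $\square$

**Remark 4.4.** In Theorem 4.3 the resolvent parameters, the averaging window and the weights $p_j$ are all fixed. The limit solves the variational inequality of [7] in the case $A=I$, $\gamma f\equiv x_0$; no result of [7] is used in the proof.

The lower bound in Theorem 4.1 concerns one prescribed set of coefficients serving all $n$. It does not cover adaptive coefficients, or coefficients tuned to a given stopping time. Rates count evaluations of $T$ and not storage: Algorithm 3.2 keeps all past values.

## 5. Examples

**Example 5.1.** Example 5.2 of [7] uses the factor $1/(1+2s)$. Multiplication by this factor does not obey the semigroup law, but the factor is an admissible tail for the weights. Indeed, $\alpha_n=1/(1+2n)$ satisfies (C1) and (C2), and (3.2) becomes
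$$x_n=x_0+\sum_{j=1}^n\frac2{4j^2-1}\,(Tx_{n-j}-x_0).$$
Since $m_n\le1+\frac12\ln(1+2n)$, property P2 gives, in every normed space and for every $z\in\mathrm{Fix}(T)$,
$$\|x_n-Tx_n\|\le156\,\frac{(2+\ln(1+2n))^2}{n+1}\,\|x_0-z\| .$$

**Example 5.2.** Take $\alpha_n=1/((n+1)\ln(n+e))$. Conditions (C1) and (C2) hold, and $m_n=O(\ln\ln n)$. Whenever $T$ has a fixed point,
$$\|x_n-Tx_n\|=O\Big(\frac{\ln n\,(\ln\ln n)^2}n\Big).$$
By Theorem 4.1, no stationary algorithm with uniformly bounded iterates can lower the exponent $2$ to $1$ in this guarantee.

**Example 5.3.** Freeze the parameters in (1.1), take $\epsilon_n=0$ and $\gamma f\equiv Ax_0$, and write $Tx_n$ for the integral mean. This gives
$$x_{n+1}=\alpha Ax_0+\beta Bx_n+(I-\beta B-\alpha A)Tx_n .$$
It is Algorithm 3.1 with $d=1$ and $a_j=c_j=(I-\alpha A)^{j-1}(I-\beta B-\alpha A)$ for $j\ge1$.

Ishikawa, inertial and extragradient iterations with constant parameters also have the form (3.1), when started at rest. So do their variants with periodic parameters or restarts of fixed period, if one period is counted as one step. By Corollary 4.2, none of them attains Halpern's worst-case rate, whatever stationary linear memory is added.
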